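# A Direct Proof That Optimal Cohesion Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the cost of anonymizing a transaction database by suppressing items. Xu, Wang, Fu and Yu showed that achieving (h,k,p)-coherence with minimum information loss is NP-hard, even for k = p = 2 and unit losses. Their proof rests on the hardness of vertex cover and needs a small repair at vertices of degree one. We prove the theorem in one step from satisfiability. The items are the literal occurrences of a formula, and the transactions are obtained by grouping them by clause, by variable and by literal. No graph is constructed, no padding is added, and Cook's theorem is the only outside result used.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; K.4.1 [Public Policy Issues]: Privacy

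**General Terms:** Theory

**Keywords:** Coherence, item suppression, NP-hardness, satisfiability

## 1. INTRODUCTION

### 1.1 Motivations

A transaction is a set of items, such as purchases or search terms, belonging to one person. If a small combination of items occurs in only one transaction, anyone who knows that combination can single out the person. Xu, Wang, Fu and Yu [1] call such a combination a *mole*, and they remove moles by deleting items from the whole database. Their main theorem [1, Theorem 2] says that deleting as few items as possible is NP-hard, even against an attacker who knows at most two items.

Their proof turns the vertices of a graph into items and its edges into transactions. Each edge is a mole, so the deleted items must form a vertex cover. The converse needs more care.

**Example 1** The path with edges {a,b} and {b,c} has the minimum vertex cover {b}. Deleting b leaves the transactions {a} and {c}, and both are still moles. The optimal solution deletes a and c, so the two problems have different optimal values. ■

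The gap is easily closed, for instance by adding two transactions {v} for every vertex v. The completed proof then has three parts: the hardness of vertex cover, the encoding of a graph as a database, and the padding. The first part is itself proved from satisfiability, by way of the clique problem in Karp's paper [3]. We show that a database can express the constraints of a formula directly.

Several related problems have been studied. Meyerson and Williams [4] proved hardness for k-anonymity of relational tables, where whole records must become identical. Terrovitis, Mamoulis and Kalnis [5] consider an attacker with bounded knowledge, but generalize items instead of deleting them. Xu et al. [6] remove moles while trying to preserve frequent itemsets. The survey [7] refers to [1] for the hardness of coherence, and we know of no other earlier proof of that theorem.

Two ideas below are borrowed. The first, from Karp's reduction to clique [3], is to view a satisfying assignment as a consistent choice of one literal occurrence per clause. The second, from [1], is to make all items public and to represent a conflict by a pair of support one. Our addition is the three-way grouping, which creates exactly the required conflicts without listing them.

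### 1.2 Contributions

**Contribution 1** We prove the theorem of [1] in full (k = p = 2, unit losses, any h) by a single reduction from satisfiability. The verification consists of counting the groups that two occurrences share.

**Example 2 (The running example)** Number the six literal occurrences of

$$(x \vee y)\wedge(\neg x \vee y)\wedge(\neg x \vee \neg y)$$

from left to right. Figure 1 shows the nine transactions. The pairs lying in exactly one transaction are 12, 34, 56 (same clause) and 13, 15, 26, 46 (opposite literals). Keeping the items 2, 3, 5 avoids all of them. This choice corresponds to the satisfying assignment x = false, y = true. ■

| Grouped by | Transactions |
|---|---|
| clause | {1,2}, {3,4}, {5,6} |
| variable | {1,3,5}, {2,4,6} |
| literal | {1}, {3,5}, {2,4}, {6} |

**Figure 1. The database of a formula**

**Contribution 2** Repeating the literal groups gives hardness for all fixed k, p ≥ 2, whether an item's loss is 1 or its support. We also show that two groupings would not suffice unless P = NP: for k = 2 and p ≥ 2, the problem is solvable in polynomial time when every public item lies in at most two transactions.

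Section 2 contains the definitions and the whole proof. Section 3 compares it with the earlier proof and gives the extensions. Section 4 concludes.

## 2. PROBLEM STATEMENTS

The definitions are those of [1]. Each item of a finite universe U is either *public* or *private*. A database D consists of transactions T₁,…,Tₙ ⊆ U, one per individual. The *support* Sup(β) of an itemset β is the number of indices i with β ⊆ Tᵢ.

### 2.1 Coherence

**Definition 1** Let 0 ≤ h ≤ 1. A set β of at most p public items with Sup(β) > 0 is a *mole* if Sup(β) < k, or if Sup(β∪{e})/Sup(β) > h for some private item e. A database without moles is *(h,k,p)-coherent*. ■

When all items are public, h plays no role. If also k = p = 2, a mole is simply a set of at most two items that lies in exactly one transaction.

### 2.2 Item Suppression/Information Loss

To *suppress* a public item e is to delete it from every transaction, at a given rational loss IL(e) ≥ 0. An itemset that contains a suppressed item gets support zero, and every other itemset keeps its support. Hence **the result is coherent if and only if the set K of public items kept contains no mole of D**.

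### 2.3 Problem

**Definition 2** A *cohesion* of D is a coherent database obtained from D by suppressing public items. The *optimal cohesion problem* asks for a cohesion that minimizes the total loss of the suppressed items. ■

We use Cook's theorem [2]: it is NP-hard to decide whether a formula in conjunctive normal form is satisfiable. As usual, a formula is a nonempty set of clauses, and a clause is a nonempty set of literals on distinct variables. This loses nothing, since a clause containing both x and ¬x can be dropped.

**Theorem 1** For k = 2, p = 2, IL(e) = 1 and any h, the optimal cohesion problem is NP-hard.

Proof: Given a formula with m clauses, create a public item (C,ℓ) for each literal ℓ of each clause C. Partition the items in three ways: by clause, by variable and by literal. Each part of each partition is one transaction. This takes polynomial time.

Every item lies in three transactions, so no set of fewer than two items is a mole. Two items from the same clause have different variables, so they share exactly one transaction. Two items from different clauses share two transactions if their literals are equal, one if their literals are opposite, and none otherwise. The moles are therefore exactly the pairs from one clause and the pairs with opposite literals.

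It follows that a cohesion keeps at most m items. It can keep m if and only if one literal can be chosen from each clause with no two opposite. Such a choice exists if and only if the formula is satisfiable: given the choice, make the chosen literals true, and given a satisfying assignment, choose a true literal from each clause. So an optimal cohesion keeps m items if and only if the formula is satisfiable. ■

## 3. COMPARISON AND EXTENSIONS

Nothing in this section is needed for Theorem 1.

### 3.1 What Is Saved

Table 1 compares the two proofs, tracing both back to Cook's theorem.

**Table 1. The two proofs**

| | Proof in [1], completed by [3] | Theorem 1 |
|---|---|---|
| Intermediate problems | clique, vertex cover | none |
| Reductions to verify | three | one |
| Conflicting pairs | listed, one transaction each | arise from the groups |
| Moles of size one | need a repair | absent, as all item supports are 3 |
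| Total transaction length, for N literal occurrences | up to order N² | exactly 3N |

Textbook reductions from 3-satisfiability to vertex cover bypass the clique problem and keep the size linear. That route still needs a graph construction with its own correctness proof, followed by the encoding and the repair. In Theorem 1, the last paragraph is Karp's argument, and one count replaces everything else.

The saving is thus in the complete argument. If the hardness of graph problems is taken for granted, the repaired proof of [1] is also only a few lines long.

### 3.2 Other Parameters

The experiments in [1] use larger k and p and the loss IL(e) = Sup(e). The same construction covers these settings.

**Corollary 1** Fix k ≥ 2, p ≥ 2 and any h. For IL(e) = 1, and also for IL(e) = Sup(e), the optimal cohesion problem is NP-hard, even when all items are public and have support exactly k+1.

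Proof: Use the database of Theorem 1 with k−1 copies of each literal group. Every item has support k+1, so the two losses are proportional and the empty set is not a mole. Pairs from one clause and pairs with opposite literals still have support 1 and are moles.

Suppose that K contains no such pair, and let β ⊆ K be nonempty with positive support. Then β lies in some group. If this is a clause group, β is a single item. If it is a variable group, β has no opposite literals. So for all three kinds of group, the items of β have the same literal. Hence β lies in one variable group and in k−1 copies of a literal group, and is not a mole. The sets K that can be kept are therefore the same as in Theorem 1. ■

### 3.3 Two Groupings Are Not Enough

A construction from two partitions would give every item support 2. Such instances are easy. We use Edmonds' theorem [8] that a maximum-weight matching in a graph can be found in polynomial time.

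**Theorem 2** Let k = 2 and p ≥ 2, with any h and any nonnegative rational losses. If every public item has support at most 2, then in polynomial time one can find an optimal cohesion or determine that no cohesion exists.

Proof: If the empty set is a mole, no cohesion exists. Otherwise, keep the public items of support 0, which belong to no mole, and suppress each item that is a mole by itself, as every cohesion must. Each remaining public item lies in exactly two transactions. Regard it as an edge joining them, in a multigraph whose vertices are the transactions.

Two edges with exactly one common endpoint form a mole. Conversely, suppose that no such pair is kept. A nonempty set β of kept edges with positive support has a common endpoint, so its edges are all parallel. Then β lies in the same two transactions as any one of its items. That item is not a mole, so neither is β.

A set of edges can thus be kept if and only if the parallel classes that it meets form a matching. Since losses are nonnegative, we may keep all of any class that is met. Merge each class into one edge, weighted by the total loss of its items. Keeping the classes of a maximum-weight matching gives an optimal cohesion. ■

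## 4. CONCLUSION AND FUTURE WORK

Grouping the literal occurrences of a formula by clause, variable and literal gives a database whose moles, for k = p = 2, are exactly the conflicting pairs of occurrences. This proves the hardness of optimal cohesion directly from Cook's theorem. For k = 2 and p ≥ 2, the problem is polynomial when public items have support at most 2 and NP-hard when they have support 3. We have not addressed approximation. In particular, it would be useful to know what the greedy algorithm of [1] can guarantee when supports are small.
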